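\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\def\E{{\rm E}}
\def\P{{\rm Pr}}
\def\R{{\rm R}}
\def\var{{\rm Var}}
\def\d{\,{\rm d}}
\def\bPhi{\bar\Phi}

\begin{document}
\title{Minimax estimation of the mean of a dynamically selected normal population}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Normal populations with unit variance are sampled one after another, and the mean of the population that sets the $n$th record is to be estimated as soon as that record occurs. Assuming only that the means are exchangeable, we show that the minimax risk under squared error is $\sqrt{2n/\pi}\,(\log\log n+O(1))$, and that the minimax total risk over the first $n$ records is $2n(\log\log n+O(1))$. One explicit estimator attains both. Its total risk is also asymptotically minimax for arbitrary fixed means presented in random order, and its absolute error per record stays bounded. The risk of the natural estimator can be of order $n$, and without an assumption on the order of the means every estimator has infinite maximum risk.
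\end{abstract}

\noindent\textbf{Keywords:} Empirical Bayes, Hazard rate, Minimax risk, Record values, Selected population, Winner's curse.

\section{Introduction}

A population is often selected because it has beaten everything observed before it. Examples are the variety with the highest yield so far, the compound that leads a screening campaign and the algorithm that tops a leaderboard. The winning score overstates the merit of the winner, since noise helped it to win, and one wants to know how much of this excess can be removed.

For a fixed number of populations this is the classical problem of estimation after selection. The selected normal mean has no unbiased estimator (Putter and Rubinstein, 1968). Bayes and minimax rules were studied by Sackrowitz and Samuel-Cahn (1986), and empirical Bayes corrections by Hwang (1993) and Efron (2011). For recent work on confidence intervals, see Andrews et al.\ (2024), Zrnic and Fithian (2025) and Shi and Barber (2026).

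Amini and Nematollahi (2015) introduced a dynamic version of the problem. Let $X_t$ be drawn from a population with parameter $\theta_t$, $t=1,2,\ldots$, and put
\[
M_t=\max\{X_1,\ldots,X_t\},\quad M_0=-\infty,\quad I_t=1\{X_t>M_{t-1}\},\quad K_t=I_1+\cdots+I_t .
\]
The $n$th record occurs at time $T_n=\min\{t:K_t=n\}$ and has value $U_n=X_{T_n}$. The quantity to be estimated is
\[
\theta_{[n]}=\theta_{T_n}.
\]
They obtained unbiased estimators of $\theta_{[n]}$, and of the risk, in gamma-type and proportional hazard families. They left other families, and a Bayesian treatment, for later work. In particular, their results do not cover the normal mean or say how small the risk can be.

In this paper we determine the minimax risk for normal means. Let
\[
X_t=\theta_t+Z_t,
\]
where the $Z_t$ are iid $N(0,1)$ and independent of the means. An \emph{estimator} is a sequence $\delta=(\delta_t)$ in which $\delta_t$ is a function of $X_1,\ldots,X_t$. Some assumption on the order of the means is needed, since otherwise the minimax risk is infinite from the second record on (Theorem \ref{fixed}). We assume only exchangeability. By de Finetti's theorem it suffices to let the $\theta_t$ be iid from an unknown distribution $G$, on which no condition is placed. With $\R_n(\delta,G)=\E(\delta_{T_n}-\theta_{[n]})^2$, our main result (Theorem \ref{main}) is
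\begin{align}
\inf_\delta\sup_G\R_n(\delta,G)&=\sqrt{\frac{2n}{\pi}}\,\bigl(\log\log n+O(1)\bigr),\label{one}\\
\inf_\delta\sup_G\sum_{i=1}^n\R_i(\delta,G)&=2n\,\bigl(\log\log n+O(1)\bigr).\label{all}
\end{align}
Both are attained by the estimator \eqref{est} below.

The $n$th record is the best of about $e^n$ observations, and the natural estimator $U_n$ can have risk $(2-o(1))n$. If the number of populations is instead fixed at about $e^n$, every estimator of the selected mean has maximum risk at least a constant times $n$ (Theorem \ref{static}). Thus dynamic selection is far less costly than static selection from a comparable number of populations. For known $G$ the largest Bayes risk is asymptotic to $\sqrt{n/(2\pi)}$ (Theorem \ref{known}), so the price of not knowing $G$ is a factor asymptotic to $2\log\log n$.

Existing empirical Bayes bounds do not give these results. The regret bounds of Jiang and Zhang (2009), sharpened by Chen and Wu (2026), concern a typical observation and require tail conditions on $G$. Even for compactly supported $G$, the optimal regret after $t$ observations is of order $t^{-1}(\log t/\log\log t)^2$. Dividing it by the probability of a record gives more than the trivial bound of order $\log t$.

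Our starting point is an integrated form of Tweedie's formula (Robbins, 1956; Efron, 2011), by which the bias of a new record is the marginal hazard rate at the previous record. The main observation is that the square of this hazard rate can rise by at most $2$ per unit of cumulative hazard, that is, by $2$ per record on average. It can therefore fall only by a limited total amount. We estimate it from spacings of upper order statistics, as in Pickands (1975), using many scales at once, as in adaptive tail index estimation (Drees and Kaufmann, 1998; Carpentier and Kim, 2015; Boucheron and Thomas, 2015). Those papers assume a domain of attraction. We do not, and instead charge each large error to a downcrossing of the hazard rate. The lower bound balances false alarms against detection delay, in the manner of Lorden (1971) and Brown and Low (1996).

Section 2 treats the case of known $G$. In Section 3 we construct the estimator and bound its total risk, and in Section 4 we prove a lower bound for all estimators. The minimax formulas are derived in Section 5. Section 6 contains the comparisons mentioned above.

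\section{Unbiased estimation for a known mixing distribution}

We write $\phi$ and $\bPhi$ for the standard normal pdf and survival function. The hazard rate $h_0=\phi/\bPhi$ is increasing, and $x\le h_0(x)\le x+1$ for $x\ge0$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $C_q$ depends only on $q$. We consider two models.

\medskip\noindent{\bf Model 1:} The means $\theta_1,\theta_2,\ldots$ are iid from an arbitrary distribution $G$.

\medskip\noindent{\bf Model 2:} The means $\theta_1,\ldots,\theta_N$ are a uniformly random permutation of $N$ arbitrary fixed numbers. Here $G$ denotes the empirical distribution of these numbers.

\medskip
In both models each $X_t$ has pdf and survival function
\[
f(x)=\int\phi(x-\theta)\d G(\theta),\qquad S(x)=\int\bPhi(x-\theta)\d G(\theta).
\]
The cumulative hazard $H=-\log S$ is a smooth increasing bijection from the real line onto $(0,\infty)$, with derivative $h=f/S>0$. For $u>0$ define
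\[
\eta(u)=h(H^{-1}(u)),\qquad v(u)=1-\tfrac12(\eta^2)'(u).
\]
Since $f(x)\to0$ as $x\to-\infty$, we have $\eta(0+)=h(-\infty)=0$.

\begin{lem}\label{basic}
Let $\theta\sim G$ and $Z\sim N(0,1)$ be independent, and let $X=\theta+Z$. Then
\begin{equation}\label{mom}
\E(Z\mid X>x)=h(x),\qquad \var(Z\mid X>x)=v(H(x)).
\end{equation}
Consequently $v\ge0$,
\begin{equation}\label{rise}
\eta^2(u')-\eta^2(u)\le2(u'-u)\quad(0<u<u'),\qquad \eta^2(u)\le2u,
\end{equation}
and, for every nonincreasing function $w\ge0$,
\begin{equation}\label{budget}
\int_0^\infty v(u)w(u)\d u\le\int_0^\infty w(u)\d u .
\end{equation}
\end{lem}

\begin{proof}
We have $\E(Z;Z>a)=\phi(a)$ and $\E(Z^2;Z>a)=\bPhi(a)-\phi'(a)$. Putting $a=x-\theta$ and integrating over $\theta$ gives $\E(Z;X>x)=f(x)$ and $\E(Z^2;X>x)=S(x)-f'(x)$. The conditional variance is thus $1-f'/S-h^2=1-h'$. Since $(\eta^2)'(H(x))=2h'(x)$, this proves \eqref{mom}. A variance is nonnegative, so $(\eta^2)'\le2$, which gives \eqref{rise}. Finally,
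\begin{equation}\label{intv}
\int_0^uv=u-\tfrac12\eta^2(u)\le u,
\end{equation}
and \eqref{budget} follows by writing $w$ as a mixture of indicators of intervals $(0,u)$.
\end{proof}

Under Model 1 the $X_t$ are iid, so $H(U_n)$ has the gamma pdf $\gamma_n(u)=u^{n-1}e^{-u}/(n-1)!$ (Arnold et al., 1998). This leads to the following benchmark.

\begin{theo}\label{known}
Under Model 1, let $\delta^G_t=X_t-h(M_{t-1})$.
\begin{description}
\item[(i)] For $n\ge2$, the error of $\delta^G_{T_n}=U_n-h(U_{n-1})$ as an estimator of $\theta_{[n]}$ has mean zero, and
\[
\R_n(\delta^G,G)\le1+\sqrt{\frac{n-2}{2\pi}},\qquad
\sum_{i=1}^n\R_i(\delta^G,G)=n-\tfrac12\E\,h^2(U_{n-1}).
\]
\item[(ii)] As $n\to\infty$, $\;\sup_G\inf_\delta\R_n(\delta,G)=(1+o(1))\sqrt{n/(2\pi)}$.
\end{description}
\end{theo}

\begin{proof}
(i) Given $U_{n-1}=x$, the variable $Z_{T_n}$ has the law of $Z$ given $X>x$. By \eqref{mom} the error has mean zero and $\R_n(\delta^G,G)=\int v\gamma_{n-1}$. For $n\ge3$, the pdf $\gamma_{n-1}$ has its mode at $n-2$, where it is at most $(2\pi(n-2))^{-1/2}$ by Stirling's formula. Apply \eqref{budget} to the least nonincreasing majorant of $\gamma_{n-1}$ (to $\gamma_1$ itself if $n=2$) to get the first bound. Next, $\R_1(\delta^G,G)=1$ and $\gamma_1(u)+\cdots+\gamma_{n-1}(u)=\P(H(U_{n-1})>u)$. The total risk is therefore $1+\E\int_0^{H(U_{n-1})}v$, and \eqref{intv} gives its value.

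(ii) Only the lower bound remains. The Bayes risk is the integral of $\var(\theta\mid X=x)$ against the pdf $\gamma_n(H(x))h(x)$ of $U_n$. Define $\lambda$ by $\bPhi(\lambda)=e^{-n}$, so that $\lambda^2\sim2n$, and fix an integer $r\ge1$. Let $\theta=\lambda(1-\kappa)$, where $\kappa$ has density $r\kappa^{r-1}\bPhi(\lambda)/\bPhi(\kappa\lambda)$ on $(0,1)$ and its remaining mass is at $\kappa=2$. Write $x=\lambda+z/\lambda$ and $a_j(z)=\int_0^1\kappa^je^{-\kappa z}\d\kappa$.

Fix $z>0$ and let $n\to\infty$. On $0<\kappa<1$, the joint density of $(\kappa,z)$ multiplied by $e^n$ is
\[
r\kappa^{r-1}\frac{\phi(\kappa\lambda+z/\lambda)}{\lambda\bPhi(\kappa\lambda)},
\]
which tends boundedly to $r\kappa^re^{-\kappa z}$. The corresponding contribution of the atom tends to zero. Likewise $e^nS(x)\to ra_{r-1}(z)$, so $H(x)=n+O(1)$ and $\sqrt{2\pi n}\,\gamma_n(H(x))\to1$. By Fatou's lemma,
\[
\liminf_{n\to\infty}\frac{\sqrt{2\pi n}}{2n}\sup_G\inf_\delta\R_n(\delta,G)
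\ge\int_0^\infty\left(\frac{a_{r+2}}{a_r}-\frac{a_{r+1}^2}{a_r^2}\right)\frac{a_r}{a_{r-1}}\d z .
\]
Now put $z=r\zeta$ with $\zeta>1$ and let $r\to\infty$. For $r-1\le j\le r+2$, $a_j(z)$ equals $j!/z^{j+1}$ up to an exponentially small relative error. Hence $r$ times the integrand tends to $\zeta^{-3}$. A second use of Fatou's lemma bounds the left side below by $\int_1^\infty\zeta^{-3}\d\zeta=1/2$.
\end{proof}

\section{Estimation for an unknown mixing distribution}

We now replace $h(M_t)$ by a statistic $g_t$. Let $X_{(1)}>\cdots>X_{(t)}$ be the first $t$ observations in decreasing order. For $a\in[5,\sqrt{2\log t}\,]$, call an integer $k$ \emph{eligible for $a$} if $64\log a\le k\le a^3$. Note that then $2k\le e^{a^2/2}\le t$. Say that $a$ is \emph{rejected} if
\begin{equation}\label{rej}
a\,(X_{(k)}-X_{(2k)})\ge\log2+24\sqrt{\frac{\log a}{k}}\quad\mbox{for some eligible }k .
\end{equation}
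Such a spacing is too wide for a hazard rate exceeding $a$. The rejected values form a closed set. Let $g_t$ be the smallest of them, and let $g_t=\sqrt{2\log t}$ if there is none. With $g_0=0$, our estimator is
\begin{equation}\label{est}
\hat\theta_t=X_t-g_{t-1}.
\end{equation}
It does not depend on $G$, $n$ or $N$.

The results of this section hold under both models. We fix $N\ge16$ and write $\ell=\log N$. For $1\le t<N$ put
\[
\tau=\log t,\qquad W_j=H(X_{(j)}),\qquad V_j=tS(X_{(j)})=e^{\tau-W_j}.
\]
For $s\ge3$ let $D_t(s)$ be the event that
\[
W_1\le\tau+s\quad\mbox{and}\quad\bigl|\sqrt{V_j}-\sqrt j\bigr|\le\sqrt{s+2\log j}\quad\mbox{for all }j\le t .
\]

\begin{lem}\label{conc}
\begin{description}
\item[(i)] $\E S(M_t)\le1/(t+1)$ and $\E S^2(M_t)\le2/(t+1)^2$.
\item[(ii)] The pdf of $M_t$ is at most $e^2tf(x)e^{-tS(x)}$.
\item[(iii)] $\P(D_t(s)^c)\le5e^{-s}$.
\end{description}
\end{lem}

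\begin{proof}
By Maclaurin's inequality, the expected product of $t$ nonnegative numbers drawn without replacement is at most the $t$th power of their population mean. Hence, in both models, the number $B$ of indices $i\le t$ with $X_i>x$ satisfies
\begin{equation}\label{mgf}
\E e^{\beta B}\le\{1+S(x)(e^\beta-1)\}^t\le\exp\{\mu(e^\beta-1)\},\qquad\mu=tS(x),
\end{equation}
for all real $\beta$. Letting $\beta\to-\infty$ gives $\P(S(M_t)>y)\le(1-y)^t$, and (i) follows.

The pdf of $M_t$ is $t\,\E\{\phi(x-\theta_1)\prod_{i=2}^t(1-\bPhi(x-\theta_i))\}$. Under Model 2, the average of $\bPhi(x-\theta)$ over the $N-1$ populations other than the first is at least $S(x)-1/(N-1)$. Given the first population, the expected product is therefore at most $\exp\{1-(t-1)S(x)\}$. The same bound holds under Model 1, and it gives (ii).

By \eqref{mgf} and Chernoff's bound, $\P(B\ge j)$ for $j\ge\mu$ and $\P(B\le j)$ for $j\le\mu$ are at most
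\[
\exp\{-j\log(j/\mu)+j-\mu\}\le\exp\{-(\sqrt j-\sqrt\mu)^2\}.
\]
Since $V_j<\mu$ implies $B\ge j$, and $V_j>\mu$ implies $B\le j$, the condition on $V_j$ fails with probability at most $2j^{-2}e^{-s}$. Also $\P(W_1>\tau+s)\le e^{-s}$. Summing proves (iii).
\end{proof}

We record some consequences of $D_t(s)$. On this event $V_j\le4j+2s\le6js\le je^s$, so
\begin{equation}\label{loc}
\tau-s-\log j\le W_j\le\tau+s .
\end{equation}
Let $k$ be eligible for $a$. Then \eqref{loc} gives
\begin{equation}\label{span}
W_1-W_{2k}\le2s+4\log a .
\end{equation}
If also $a\ge e^{s/8}$, then $s+2\log j\le16\log a$ for $j=k$ and $j=2k$. For these $j$ we get $|\sqrt{V_j/j}-1|\le4\sqrt{(\log a)/k}\le1/2$. As $2|\log(1+x)|\le3|x|$ for $|x|\le1/2$, it follows that
\begin{equation}\label{gap}
|W_k-W_{2k}-\log2|\le24\sqrt{\frac{\log a}{k}}\qquad(a\ge e^{s/8}).
\end{equation}
Finally, by the mean value theorem there is a point $u_k\in[W_{2k},W_k]$ with
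\begin{equation}\label{mvt}
\eta(u_k)=\frac{W_k-W_{2k}}{X_{(k)}-X_{(2k)}} .
\end{equation}

Because $\eta$ rises slowly, $g_t$ cannot be much smaller than its target $h(M_t)=\eta(W_1)$.

\begin{lem}\label{under}
On $D_t(s)$ we have $h(M_t)-g_t\le7se^{s/8}$.
\end{lem}

\begin{proof}
Write $b=\eta(W_1)$. If nothing is rejected, then $b\le\sqrt{2\tau+2s}\le g_t+\sqrt{2s}$ by \eqref{rise}. Otherwise $a=g_t$ satisfies \eqref{rej} for some $k$, and
\[
b^2\le\eta^2(u_k)+2(W_1-W_{2k}).
\]
If $a\ge e^{s/8}$, then \eqref{gap} and \eqref{mvt} give $\eta(u_k)\le a$. By \eqref{span}, $b^2\le a^2+40\log a$, so $b\le a+7$. If $a<e^{s/8}$, then $W_1-W_{2k}\le5s/2$ and $\eta(u_k)\le5sa/(2\log2)\le4se^{s/8}$. Hence $b\le4se^{s/8}+\sqrt{5s}$.
\end{proof}

The statistic $g_t$ can be much too large, but only just after a fall of $\eta$. For $0<z<y$, let $\mathcal C(z,y)$ be the set of points at which $\eta$ completes a downcrossing of $[z,y]$. That is, $\omega\in\mathcal C(z,y)$ if $\eta(\omega)=z$ and there is $u<\omega$ with $\eta(u)\ge y$ and $\eta>z$ on $[u,\omega)$. This set is not random.

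\begin{lem}\label{over}
There are absolute constants $A\ge5$ and $A'$ with the following property. Suppose that $D_t(s)$ occurs and that
\[
h(M_t)<z,\qquad z+1\le y<g_t-1,\qquad y\ge y_0:=Ae^{s/8}.
\]
Then there is $\omega\in\mathcal C(z,y)$ such that
\begin{equation}\label{win}
\omega-s\le\log t\le\omega+s+\log\log y+2\log\frac{y}{y-z}+A' .
\end{equation}
\end{lem}

\begin{proof}
The value $a=y+1$ is less than $g_t$, so it is not rejected. Since $(\log2-p)/(\log2+p)\ge1-3p$ for $p\ge0$, \eqref{gap} and \eqref{mvt} show that every eligible $k$ satisfies
\[
\eta(u_k)\ge a-72a\sqrt{\frac{\log a}{k}} .
\]
Take
\[
k'=\lfloor a^3\rfloor,\qquad k=\left\lceil\Bigl(\frac{144a}{y-z}\Bigr)^2\log a\right\rceil .
\]
Since $1\le y-z\le a$, both are eligible when $A$ is large, and then $\eta(u_{k'})\ge y$ and $\eta(u_k)\ge(y+z)/2$.

We have $u_{k'}\le W_1$ and $\eta(W_1)<z$. Let $\omega$ be the first point after $u_{k'}$ at which $\eta=z$. Then $\omega\in\mathcal C(z,y)$ and $W_{2k'}\le\omega\le W_1$. If $u_k>\omega$, then \eqref{rise} and \eqref{span} would give
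\[
\frac y4\le\Bigl(\frac{y+z}2\Bigr)^2-z^2\le\eta^2(u_k)-\eta^2(\omega)\le2(W_1-W_{2k'})\le40\log(y+1),
\]
which is false when $A$ is large. Hence $W_{2k}\le u_k\le\omega\le W_1$. By \eqref{loc}, $\omega-s\le\tau\le\omega+s+\log(2k)$, and this implies \eqref{win}.
\end{proof}

Counting downcrossings now bounds the total error of $g_t$.

\begin{lem}\label{sum}
We have
\[
\sum_{t=1}^{N-1}\E\bigl\{S(M_t)\,|g_t-h(M_t)|^q\bigr\}\le
\begin{cases}2\ell\log\log\ell+C\ell,&q=2,\\ C_q\ell,&1<q<2.\end{cases}
\]
\end{lem}

\begin{proof}
Fix an integer $s\ge3$. Let $\nu(y)$ be the number of $u\in(0,\ell+s]$ with $\eta(u)=y$ and $\eta'(u)<0$. Changing variables on each interval where $\eta'<0$, and using \eqref{intv}, we get
\begin{equation}\label{area}
\int_0^\infty2y\,\nu(y)\d y=\int_0^{\ell+s}(2v-2)_+\d u\le2(\ell+s).
\end{equation}
Distinct downcrossings of $[z,y]$ occupy disjoint intervals. At the last point of such an interval where $\eta=y$, we have $\eta'\le0$. The critical values of $\eta$ form a null set by Sard's theorem. So for almost every $y$, and all $z<y$, the set $\mathcal C(z,y)$ has at most $\nu(y)$ points in $(0,\ell+s]$.

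Let $\mathcal T(z,y)$ be the set of $t<N$ for which \eqref{win} holds with some $\omega\in\mathcal C(z,y)$. Any such $\omega$ is at most $\ell+s$. The sum of $1/(t+1)$ over all $t$ with $\log t$ in a given interval is at most the length of the interval plus one. Therefore, for almost every $y\ge y_0$,
\begin{equation}\label{count}
\sum_{t\in\mathcal T(z,y)}\frac1{t+1}\le\nu(y)\Bigl(\log\log y+2\log\frac y{y-z}+2s+C\Bigr).
\end{equation}

Put $x_t=(g_t-h(M_t)-y_0-2)_+$. For $1<q\le2$,
\[
x_t^q=q(q-1)\iint(y-z-1)^{q-2}\,1\{h(M_t)+y_0<z,\ z+1<y<g_t-1\}\d z\d y .
\]
Recall that $g_t\le\sqrt{2\ell}$. By Lemma \ref{over}, on $D_t(s)$ we have $x_t^q\le\Psi_t(q)$, where
\[
\Psi_t(q)=q(q-1)\int_{y_0<y<\sqrt{2\ell}}\ \int_0^{y-1}(y-z-1)^{q-2}\,1\{t\in\mathcal T(z,y)\}\d z\d y
\]
is not random. Use \eqref{count}, substitute $w=y-z-1$, and note that $\int_0^yw^{q-2}\log(y/w)\d w=y^{q-1}/(q-1)^2$. This gives
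\[
\sum_{t<N}\frac{\Psi_t(q)}{t+1}\le\int_{y_0<y<\sqrt{2\ell}}q\,y^{q-1}\nu(y)\,(\log\log y+2s+C_q)\d y .
\]
By \eqref{area}, the right side is at most $2\ell\log\log\ell+C\ell s^2$ when $q=2$. When $q<2$ it is at most $C_q\ell s^2$, because $y^{q-2}\log\log y$ is bounded.

Let $\psi_t(s)$ be the supremum of $|g_t-h(M_t)|^q$ on $D_t(s)$, or zero if that event is empty. By Lemma \ref{under}, on $D_t(s)$ we have $|g_t-h(M_t)|\le x_t+c_s$, where $c_s=Cse^{s/8}\ge1$. Now
\[
(x+c_s)^2\le x^2+2c_s(1+x^{3/2})+c_s^2,\qquad(x+c_s)^q\le2x^q+2c_s^2,
\]
and $\sum_{t<N}1/(t+1)\le\ell$. Hence
\begin{equation}\label{psi}
\sum_{t<N}\frac{\psi_t(s)}{t+1}\le1\{q=2\}\,2\ell\log\log\ell+C_q\ell s^3e^{s/4}.
\end{equation}

It remains to average over $s$. The events $D_t(s)$ increase with $s$, so $\psi_t$ is nondecreasing and, almost surely,
\[
|g_t-h(M_t)|^q\le\psi_t(3)+\sum_{s\ge3}\{\psi_t(s+1)-\psi_t(s)\}\,1_{D_t(s)^c}.
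\]
By Lemma \ref{conc} and the Cauchy--Schwarz inequality, $(t+1)\E S(M_t)\le1$ and
\[
(t+1)\,\E\{S(M_t);D_t(s)^c\}\le\beta_s:=\sqrt{10}\,e^{-s/2}<1 .
\]
Put $\pi_3=1-\beta_3$ and $\pi_s=\beta_{s-1}-\beta_s$ for $s>3$. Then
\[
\E\bigl\{S(M_t)|g_t-h(M_t)|^q\bigr\}\le\sum_{s\ge3}\pi_s\frac{\psi_t(s)}{t+1}.
\]
The weights $\pi_s$ sum to one, do not depend on $t$, and are at most $Ce^{-s/2}$. Summing over $t$ and applying \eqref{psi} proves the lemma.
\end{proof}

Define the total risk over the records among the first $N$ observations by
\[
L_N^{(q)}(\delta)=\sum_{t=1}^N\E\bigl(|\delta_t-\theta_t|^qI_t\bigr).
\]

\begin{theo}\label{upper}
Under Model 1 or Model 2, for $N\ge16$,
\[
L_N^{(2)}(\hat\theta)\le2\log N\,(\log\log\log N+C),\qquad
L_N^{(q)}(\hat\theta)\le C_q\log N\quad(0<q<2).
\]
\end{theo}

\begin{proof}
We may assume $1<q\le2$, since $|x|^q\le1+|x|^{3/2}$ for $q\le1$. The first observation contributes at most $1$. For $1\le t<N$ let
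\[
Q_t=\E\bigl(|Z-g_t|^q;\ \theta+Z>M_t\bigr),
\]
where $(\theta,Z)$ is as in Lemma \ref{basic} and is independent of the data. By \eqref{mom},
\begin{align*}
Q_t&=\E\bigl[S(M_t)\{v(H(M_t))+(g_t-h(M_t))^2\}\bigr]&&(q=2),\\
Q_t&\le2\,\E\bigl[S(M_t)\{1+v(H(M_t))+|g_t-h(M_t)|^q\}\bigr]&&(q<2).
\end{align*}
For $\varepsilon>0$ we have $\sum_{t<N}t\varepsilon^2e^{-t\varepsilon}\le\min\{1,N^2\varepsilon^2\}$. So Lemma \ref{conc}(ii) and \eqref{budget} give
\[
\sum_{t<N}\E\{S(M_t)v(H(M_t))\}\le e^2\int_0^\infty v(u)\min\{1,e^{2(\ell-u)}\}\d u\le e^2(\ell+\tfrac12).
\]
Together with Lemmas \ref{conc}(i) and \ref{sum}, this shows that $\sum_{t<N}Q_t$ satisfies the stated bounds. Under Model 1, $Q_t$ is exactly the contribution of time $t+1$, and the proof is finished.

For Model 2 we also need a crude bound. Let $Z$ be any standard normal variable and $F$ an event of probability at most $1/(t+1)$. With $a=2\log(t+1)$,
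\[
\E(Z^2;F)\le a\P(F)+\E(Z^2-a)_+\le\frac{a+2}{t+1}.
\]
Since $g_t^2\le2\log t$, it follows that
\begin{equation}\label{crude}
\E(|Z-g_t|^q;F)\le\frac{C\log(t+1)}{t+1}.
\end{equation}
This bounds both $Q_t$ and the contribution of time $t+1$, because $\P(I_{t+1}=1)=1/(t+1)$ by exchangeability. The values $t\ge N/2$ therefore contribute at most $C\ell$. For $t<N/2$, the conditional law of $\theta_{t+1}$ given the first $t$ populations and observations is at most $N/(N-t)\le1+2t/N$ times $G$. The contribution of time $t+1$ is then at most $(1+2t/N)Q_t\le Q_t+C\ell/N$, and the result follows by summation.
\end{proof}

Markov's inequality with $q=3/2$, together with $\E K_N\ge\log N$, shows that intervals of fixed width cover most of the selected means.

\begin{corollary}
Under either model, for all $N\ge16$ and $0<\alpha<1$, the expected number of record times $t\le N$ with $|\hat\theta_t-\theta_t|>C\alpha^{-2/3}$ is at most $\alpha\,\E K_N$.
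\end{corollary}

\section{Lower bounds for the risks}

In this section we work under Model 1. Call an event a \emph{rank event at time $t$} if it is determined by the ranks of $X_1,\ldots,X_t$. By symmetry, its probability does not depend on $G$, and it is independent of the list of pairs $(\theta_i,X_i)$, $i\le t$, sorted by the values $X_i$. Let $\theta_t^*$ denote the mean of the population that yields $M_t$.

We compare the point mass $G_0$ at zero with a perturbation of it. For large $\lambda$ and $2\le j\le\lfloor\log_2\lambda\rfloor$, put
\[
\lambda_j=2^{-j}\lambda\ge1,\qquad\varepsilon_j=4^{-j}\,\frac{\bPhi(\lambda)}{\bPhi(\lambda_j)},\qquad\varepsilon=\sum_j\varepsilon_j .
\]
Let $G_\lambda$ have mass $\varepsilon_j$ at $\lambda-\lambda_j$ and mass $1-\varepsilon$ at zero. The subscripts $0$ and $\lambda$ on $\P$ and $\E$ refer to $G_0$ and $G_\lambda$. We write ${\rm KL}(P\|P')$ for the Kullback--Leibler divergence. By the data processing inequality, every event $B$ satisfies
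\begin{equation}\label{fano}
P(B)\log\frac1{P'(B)}\le{\rm KL}(P\|P')+\log2 .
\end{equation}

\begin{lem}\label{pert}
Let $\lambda$ be sufficiently large and suppose that $m=t\bPhi(\lambda)\in[1,\lambda^3]$.
\begin{description}
\item[(i)] The laws of $(X_1,\ldots,X_t)$ satisfy ${\rm KL}(\P_\lambda\|\P_0)\le Cm$.
\item[(ii)] The variable $\kappa=1-\theta_t^*/\lambda\in(0,1]$ satisfies $\E_\lambda\kappa\le Cm^{-1/6}$.
\end{description}
Both statements remain true conditionally on any nonempty rank event at time $t$.
\end{lem}

\begin{proof}
(i) For one observation the likelihood ratio at $x=\lambda+y$ is $r=1-\varepsilon+\rho$, where
\[
\rho=\sum_j4^{-j}\frac{h_0(\lambda_j)}{h_0(\lambda)}e^{(\lambda-\lambda_j)y}\le
\begin{cases}e^{3\lambda y/4},&y\le0,\\ e^{\lambda y},&y>0.\end{cases}
\]
The divergence for one observation is $\int(r\log r-r+1)\phi$. On $y\le0$ use $r\log r-r+1\le(r-1)^2\le\rho^2+\varepsilon^2$ and $\phi(\lambda+y)\le\phi(\lambda)e^{-\lambda y}$. This part is at most
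\[
\frac{2\phi(\lambda)}\lambda+\frac{\bPhi(\lambda)^2}{\bPhi(\lambda/4)^2}\le C\bPhi(\lambda).
\]
On $y>0$ use $r\log r-r+1\le1+r(1+\lambda y)$ and $\E(Z-a\mid Z>a)\le1/a$ for $a>0$. This part is at most
\[
\bPhi(\lambda)\Bigl\{3+\sum_j4^{-j}(1+2^j)\Bigr\}\le C\bPhi(\lambda).
\]
Multiplying by $t$ gives (i).

(ii) We may assume $m\ge64$. Choose $i$ with $2^i\le m^{1/3}<2^{i+1}$, so that $2\le i\le\log_2\lambda$, and put $x_0=\lambda+1/\lambda_i$. Since $h_0\le3\lambda_i$ on $[\lambda_i,\lambda_i+1/\lambda_i]$,
\[
tS(x_0)\ge t\varepsilon_i\bPhi(\lambda_i+1/\lambda_i)\ge e^{-3}m4^{-i}\ge e^{-3}m^{1/3}.
\]
Thus $\P_\lambda(M_t\le x_0)\le\exp(-e^{-3}m^{1/3})$.

Since $h_0(x)\ge x$, the contribution of a support point $\lambda(1-\kappa')$ to $S(x_0)$ is at most $\exp(-\kappa'2^i)$ times its contribution to $S(\lambda)$. Also $tS(\lambda)\le2m$. So the probability that some population with $\kappa'>m^{-1/6}$ yields an observation above $x_0$ is at most $2m\exp(-m^{1/6}/2)$. Hence
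\[
\E_\lambda\kappa\le m^{-1/6}+\exp(-e^{-3}m^{1/3})+2m\exp(-m^{1/6}/2)\le Cm^{-1/6}.
\]

The last assertion holds because $\kappa$ and the likelihood ratio of the sample are functions of the sorted pairs, and a rank event has the same probability under both laws.
\end{proof}

Under $G_\lambda$ the selected mean moves from $0$ to nearly $\lambda$ once $m$ is large. An estimator that rarely errs under $G_0$ cannot follow this move until $m$ is of order $\log\lambda$. The next theorem adds up the loss incurred in between.

\begin{theo}\label{lower}
Let $\ell$ be a sufficiently large real number and let $w>0$. For each $t$ with $\ell\le\log t\le\ell+\ell^{1/3}$, let $A_t\subset\{I_t=1\}$ be a rank event at time $t$ with $\P(A_t)\ge w/t$. Then for every estimator $\delta$ there is a finitely supported $G$ under which
\[
\sum_{t:\ \ell\le\log t\le\ell+\ell^{1/3}}\E\{(\delta_t-\theta_t)^2;A_t\}\ge2w\ell\,(\log\log\ell-C).
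\]
\end{theo}

\begin{proof}
We may assume that the sum is at most $2w\ell\log\log\ell$ under $G_0$. Call $t$ \emph{bad} if $\E_0(\delta_t^2\mid A_t)>\ell^{9/10}$, and \emph{good} otherwise. The sum of $1/t$ over bad $t$ is at most $2\ell^{1/10}\log\log\ell$. The range $[\ell,\ell+\ell^{1/3}]$ contains $\lfloor\ell^{1/3}/\log\log\ell\rfloor$ disjoint half-open intervals of length $\log\log\ell$. For one of them, say $J=[\tau_0,\tau_0+\log\log\ell)$, the sum of $1/t$ over bad $t$ with $\log t\in J$ is at most $1$.

Define $\lambda$ by $\bPhi(\lambda)=e^{-\tau_0}$, so that $\lambda^2\ge2\ell-C\log\ell\ge\ell$. Let $t$ be good with $\log t\in J$. Then $m=te^{-\tau_0}$ lies in $[1,\log\ell)$. The event $B=\{\delta_t>\lambda/\log\ell\}$ satisfies
\[
\P_0(B\mid A_t)\le\ell^{-1/10}(\log\ell)^2\le\ell^{-1/20}.
\]
By \eqref{fano} and Lemma \ref{pert}(i), $\P_\lambda(B\mid A_t)\le Cm/\log\ell$. On $A_t$ we have $\theta_t=\theta_t^*=\lambda(1-\kappa)$, and therefore
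\[
(\delta_t-\theta_t)^2\ge\lambda^2\Bigl(1-2\kappa-\frac2{\log\ell}-1_B\Bigr).
\]
Lemma \ref{pert}(ii) now gives
\[
\E_\lambda\{(\delta_t-\theta_t)^2;A_t\}\ge\frac{w\lambda^2}t\Bigl(1-Cm^{-1/6}-\frac{Cm}{\log\ell}\Bigr).
\]
Sum over the good $t$ with $\log t\in J$. We have $\sum1/t\ge\log\log\ell-2$, $\sum m^{-1/6}/t\le7$ and $\sum m/(t\log\ell)\le1$. The total is at least $w\lambda^2(\log\log\ell-C)$, which proves the theorem.
\end{proof}

\section{Asymptotic results}

Under Model 1 the indicators $I_t$ are independent with $\P(I_t=1)=1/t$ (Arnold et al., 1998). Hence $K_{t-1}$ has mean and variance $\log t+O(1)$, and
\[
\P(T_n=t)=\frac{w_n(t)}t,\qquad w_n(t)=\P(K_{t-1}=n-1).
\]
We use the following local limit theorem (see Pitman, 1997). If $K$ is a sum of independent Bernoulli variables with mean $\mu$ and variance $\sigma^2>0$, then
\[
\max_k\bigl|\sigma\P(K=k)-\phi((k-\mu)/\sigma)\bigr|\le C/\sigma .
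\]
For large $n$ it gives
\begin{align}
w_n(t)&\le(2\pi n)^{-1/2}(1+Cn^{-1/3})\quad\mbox{if }|\log t-n|\le n^{2/3},\label{wup}\\
w_n(t)&\ge(2\pi n)^{-1/2}(1-Cn^{-1/3})\quad\mbox{if }|\log t-n|\le n^{1/3}.\label{wlow}
\end{align}
Since $\{T_n\le t\}=\{K_t\ge n\}$, Chernoff's bound gives $\P(|\log T_n-n|>x)\le C\exp\{-cx^2/(n+x)\}$ for $x>0$. In particular, for large $n$,
\begin{equation}\label{tail}
\E\bigl\{(1+\log T_n)^2;\ |\log T_n-n|>n^{2/3}\bigr\}\le1/n .
\end{equation}

\begin{theo}\label{main}
Let $\hat\theta$ be the estimator \eqref{est}. For all sufficiently large $n$ and $N$ the following hold.
\begin{description}
\item[(i)] Under Model 1,
\[
\sqrt{\frac{2n}\pi}(\log\log n-C)\le\inf_\delta\sup_G\R_n(\delta,G)\le\sup_G\R_n(\hat\theta,G)\le\sqrt{\frac{2n}\pi}(\log\log n+C).
\]
\item[(ii)] Under Model 1,
\[
2n(\log\log n-C)\le\inf_\delta\sup_G\sum_{i=1}^n\R_i(\delta,G)\le\sup_G\sum_{i=1}^n\R_i(\hat\theta,G)\le2n(\log\log n+C).
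\]
\item[(iii)] Under Model 2, with suprema over all choices of the $N$ means, both $\inf_\delta\sup L_N^{(2)}(\delta)$ and $\sup L_N^{(2)}(\hat\theta)$ equal
\[
2\log N\,(\log\log\log N+O(1)).
\]
\end{description}
\end{theo}

\begin{proof}
Let $\rho_t=\E\{(\hat\theta_t-\theta_t)^2I_t\}$. By \eqref{crude}, $t\rho_t\le C(1+\log t)$. The statistic $g_{t-1}$ is symmetric in its arguments. So on $\{I_t=1\}$ the error $\hat\theta_t-\theta_t$ is a function of the first $t$ pairs in sorted order. Under Model 1, every rank event $A\subset\{I_t=1\}$ at time $t$ therefore satisfies
\begin{equation}\label{ind}
\E\{(\hat\theta_t-\theta_t)^2;A\}=\P(A)\,t\rho_t .
\end{equation}
Put $N_n=\lfloor\exp(n+n^{2/3})\rfloor$. By Theorem \ref{upper},
\begin{equation}\label{Nn}
\sum_{t\le N_n}\rho_t\le2n(\log\log n+C).
\end{equation}

(i) By \eqref{ind}, $\R_n(\hat\theta,G)=\sum_tw_n(t)\rho_t$. By \eqref{tail}, the terms with $|\log t-n|>n^{2/3}$ contribute at most $C$. The remaining terms are bounded by \eqref{wup} and \eqref{Nn}, and $2n/\sqrt{2\pi n}=\sqrt{2n/\pi}$. For the lower bound, apply Theorem \ref{lower} with $\ell=n$, $A_t=\{T_n=t\}$ and $w$ equal to the right side of \eqref{wlow}.

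(ii) Let $A_t=\{I_t=1,\ T_n\ge t\}$, which has probability $\P(T_n\ge t)/t$. By \eqref{ind},
\[
\sum_{i=1}^n\R_i(\hat\theta,G)=\sum_t\P(T_n\ge t)\rho_t\le\sum_{t\le N_n}\rho_t+C\,\E\{(1+\log T_n)^2;T_n>N_n\}.
\]
The upper bound follows from \eqref{tail} and \eqref{Nn}. For the lower bound, apply Theorem \ref{lower} to these events with $\ell=n-2n^{2/3}$. By \eqref{tail} we may take $w=1-1/n$.

(iii) The upper bound is Theorem \ref{upper}. Given the unordered values of $\theta_1,\ldots,\theta_N$, Model 1 becomes Model 2. So the maximum risk under Model 2 is at least the risk under Model 1 for any $G$. Apply Theorem \ref{lower} with $A_t=\{I_t=1\}$, $w=1$ and $\ell=\log N-(\log N)^{1/3}$.
\end{proof}

\begin{remark}
Parts (i) and (ii) prove \eqref{one} and \eqref{all}. The lower bounds allow $\delta$ to depend on $n$ or $N$. Lower records are handled by changing signs, and a known common variance by rescaling.
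\end{remark}

\section{Comparison with the natural estimator and other schemes}

We first consider the natural estimator, and the classical scheme in which the winner is chosen from a fixed number of populations.

\begin{theo}\label{static}
Under Model 1 the following hold.
\begin{description}
\item[(i)] $\sup_G\E(U_n-\theta_{[n]})^2\ge(2-o(1))n$.
\item[(ii)] For all large $t$, every function $\delta_t$ of $X_1,\ldots,X_t$ satisfies $\sup_G\E(\delta_t-\theta_t^*)^2\ge c\log t$.
\end{description}
\end{theo}

\begin{proof}
Under $G_0$ we have $H(x)\sim x^2/2$ as $x\to\infty$, and $H(U_n)/n\to1$ in probability. Fatou's lemma gives (i).

For (ii), fix an absolute constant $m\ge1$ so large that the bound in Lemma \ref{pert}(ii) is at most $1/16$. Define $\lambda$ by $t\bPhi(\lambda)=m$, so that $\lambda^2\sim2\log t$, and let $B=\{\delta_t>\lambda/2\}$. By \eqref{fano}, there is $c_0>0$ such that $\P_0(B)\ge c_0$ or $\P_\lambda(B)\le1/2$. In the first case the risk under $G_0$ is at least $c_0\lambda^2/4$. In the second, $\P_\lambda(B^c,\ \kappa\le1/4)\ge1/4$, and the risk under $G_\lambda$ is at least $\lambda^2/64$.
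\end{proof}

\begin{remark}
Apply \eqref{est} to the largest of $t$ observations, computing $g_{t-1}$ from the other $t-1$. Under Model 1 the risk of this estimator of $\theta_t^*$ is $t\rho_t$. By Theorem \ref{upper}, the average of these risks over $t\le N$, with weights proportional to $1/t$, is at most $2\log\log\log N+C$ for every $G$. So each sample size has a distribution that forces risk of order $\log t$, but no single distribution does so at more than a vanishing fraction of sample sizes on the logarithmic scale.
\end{remark}

Our last result shows that the assumption on the order of the means cannot simply be dropped.

\begin{theo}\label{fixed}
Let $n\ge2$. For every estimator $\delta$, the supremum of $\E(\delta_{T_n}-\theta_{[n]})^2$ over nonrandom sequences of means that are eventually zero is infinite.
\end{theo}

\begin{proof}
For such sequences $T_n$ is finite almost surely. We construct priors on them with arbitrarily large Bayes risk. Choose $\theta_1,\ldots,\theta_{n-2}$ so that the event $F=\{X_1<\cdots<X_{n-2}<0\}$ has probability at least $1/2$; for $n=2$ it is the sure event. Put $\theta_{n-1}=0$.

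Let $\lambda$ be a large integer. Follow these populations by blocks $j=0,\ldots,\lambda-1$, each of length $b=\lfloor1/(2\bPhi(2\lambda))\rfloor$, and then by zeros. The means in the blocks are independent. In block $j$ each equals $j/\lambda-\lambda$ with probability $p=\bPhi(2\lambda)/\bPhi(\lambda)$, and $j/\lambda-2\lambda$ otherwise. Let $S_*$ be the survival function of $X_t-j/\lambda$ for $t$ in block $j$. Then $1/4\le bS_*(0)\le1$. The hazard rate of $S_*$ is at least $\lambda$ on $[0,\infty)$ and at most $3\lambda$ on $[0,2/\lambda]$.

Condition on $F$ and on $X_{n-1}\in[j/\lambda,(j+1)/\lambda)$. The probability that a block before block $j$ contains an observation above $j/\lambda$ is at most $\sum_{r\ge1}e^{-r}<0.6$. Independently, with probability
\[
b\,\{S_*(1/\lambda)-S_*(2/\lambda)\}\,(1-S_*(0))^{b-1}\ge c,
\]
block $j$ contains exactly one observation above $j/\lambda$, and it equals $j/\lambda+y$ with $1/\lambda<y\le2/\lambda$. So with conditional probability at least $c$ the $n$th record is such an observation. The posterior odds of its two possible means are
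\[
\frac{p\,\phi(\lambda+y)}{(1-p)\,\phi(2\lambda+y)}=\frac{h_0(\lambda)}{h_0(2\lambda)}\,\frac{e^{\lambda y}}{1-p}\in[1/3,\,2e^2].
\]
These means differ by $\lambda$, so the posterior variance is at least $c\lambda^2$. Summing over $j$ shows that the Bayes risk is at least $c\lambda^2$, and $\lambda$ is arbitrary.
\end{proof}

\section{Concluding remarks}

The constants in \eqref{rej} were chosen to keep the proofs short. They are large, and they would have to be calibrated before the estimator is used on samples of moderate size. The estimator also uses observations that fell just short of a record, and we have not determined the minimax risk when only the record values are kept. Other natural questions concern means that follow a trend with exchangeable departures, and noise distributions other than the normal, for which a substitute for Lemma \ref{basic} is needed.

\end{document}
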